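# Trading Precision for Rank: The Limits of Low Precision Factorization and Near-Optimal One-Bit Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A low rank matrix can be stored as a product of two thin factors whose entries have few bits. A memory budget can then be spent on precision or on inner dimension, and we determine how well one substitutes for the other. Let a rank-$k$ matrix be approximated by $LDR$, where $L$ and $R$ have $B$-bit entries, $D$ is diagonal, and the inner dimension is $\rho k$. If $D$ is a multiple of the identity, as in the LPLR factorization of Saha, Srivastava and Pilanci, the best accuracy is $\frac{2\rho}{\rho+1}B\pm O(\log 2\rho)$ bits. If the entries of $D$ are powers of two, it is $(B\pm O(1))(\sqrt{2\rho}\pm O(1))$ bits. If $D$ is unrestricted, an explicit construction reaches $\rho B/2^{O(\log^*\rho)}$ bits, against an information limit of about $\rho B$. The converses hold for every algorithm, already on random matrices of polynomial size. As a consequence, every real matrix has an efficiently computable approximation with sign factors whose storage is within an iterated-logarithm factor $2^{O(\log^*)}$ of the reverse water-filling bound for its spectrum.

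## 1 Introduction

Low rank approximation reduces the number of entries needed to store a matrix, and quantization reduces the cost of each entry. Saha, Srivastava and Pilanci [1] combined the two in their LPLR algorithm. It approximates $A\in\mathbb R^{n\times d}$ by the product of a uniformly quantized $n\times m$ matrix and a uniformly quantized $m\times d$ matrix. Their error bound applies once the number of bits per entry exceeds a threshold. This threshold grows with the dimensions, the condition number and the desired accuracy.

In practice the precision is often fixed by the hardware, and only $m$ can be chosen. This raises a basic question: *what accuracy can a factorization of inner dimension $m$ and precision $B$ attain, and can rank replace precision without increasing the total number of bits?*

Counting does not answer this question. Factors with $m$ columns of $B$ bits have room to describe a rank-$k$ matrix to $mB/k$ bits of accuracy. However, the decoder may only multiply the factors. Splitting each number into $s$ digits, for example, creates about $s^2/2$ significant cross terms, and each needs its own column.

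We show that the answer depends on how the $m$ rank-one terms are scaled.

- With a **common scale**, as in LPLR, extra rank can at most double the effective precision, up to a logarithmic term. At fixed $B$ the error decays polynomially in $m/k$.
- With **power-of-two scales**, the error decays exponentially in $\sqrt{m/k}$. Digit splitting is optimal, including its leading constant as $B$ and $m/k$ grow.
- With **free scales**, the error decays almost exponentially in $m/k$, even when $B=1$.

Here "almost" refers to a factor $2^{O(\log^*(m/k))}$ in the exponent, where $\log^*$ is the iterated logarithm. We do not know whether this factor can be removed.

### 1.1 Related Works

**Low rank and low precision.** LPLR was extended to language models in [2]. Zhang and Saab [3] use covering arguments to prove lower bounds for the sum of a quantized matrix and a low rank matrix. The works [4, 5] spend saved precision on further singular directions, or assign different precisions to different directions. Ordentlich and Polyanskiy [6] find the rate-distortion limit of quantized matrix multiplication with an unrestricted decoder. Weighted sums of sign or indicator outer products go back to [7, 8], and Boža and Macko [9] compress neural networks in the format of our Theorem 3.3. We know of no earlier converse that separates the three kinds of scales.

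**Products from low precision products.** The Ozaki scheme [10] uses $s(s+1)/2$ products for $s$ digits of accuracy. Recursive Toom–Cook multiplication [11] expresses a product as a fixed linear combination of $s\,2^{O(\sqrt{\log s})}$ short products. Kahanamoku-Meyer and Yao [12] exploit this linearity in quantum circuits, and their construction is the closest to our Theorem 2.1. Polynomial transforms [13] are also linear, but use on the order of $s\log s$ products. Hayashi et al. [14] find good non-positional weights for small word lengths by computer search. Chinese remainder methods such as [15] use few products, but then reduce the results modulo integers. A matrix factorization cannot perform that step.

**Tools.** Our identity starts from the explicit Chinese remainder theorem [16], and its iteration resembles the finite field recursion of [17]. The common-scale encoder adapts the noise shaping of Chou and Güntürk [18]. We equalize coordinates with Kashin representations [19, 20]. The converses use the factorization norm, in the manner of discrepancy bounds in communication complexity [21].

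## 2 Proposed Algorithm

### 2.1 Quantizer and factorization formats

Up to scaling, the levels of a symmetric uniform $B$-bit quantizer are
$$\mathcal Q_B=\{\pm1,\pm3,\dots,\pm(2^B-1)\}.$$
For real $z$, let $\mathrm Q(z)$ be one of the two adjacent odd integers, chosen at random so that $\mathbb E\,\mathrm Q(z)=z$. Then $|\mathrm Q(z)-z|\le2$, and $\mathrm Q(z)\in\mathcal Q_B$ whenever $|z|\le 2^B-1$.

An *$(m,B)$-factorization* is a product $LDR$ with $L\in\mathcal Q_B^{n\times m}$, $R\in\mathcal Q_B^{m\times d}$ and $D$ diagonal and nonnegative. Its scales are *common* if the nonzero entries of $D$ are equal, *dyadic* if their ratios are powers of two, and *free* if no condition is imposed. LPLR with $B$ bits in each factor returns a factorization with a common scale.

Throughout, $\log^*x$ is the least $j\ge1$ such that $j$ applications of $\log_2$ bring $x$ to at most 1. The letters $C$ and $c$ denote positive absolute constants.

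### 2.2 Exact products from few low precision products

Our algorithm is built on the following identity, proved in App. B.

**Theorem 2.1.** *For all integers $s,B\ge1$ there are $t\le s\,2^{O(\log^*s)}$ rational weights $w_i\ge0$ and maps $f_i,g_i$ with values in $\mathcal Q_B$ such that*
$$xy=\sum_{i=1}^t w_i\,f_i(x)\,g_i(y)\qquad\text{for all integers } |x|,|y|<2^{sB}.$$
*If $s\le2^B$, one can take $t=O(s)$. The weights and maps are computable in time polynomial in $sB$.*

The Chinese remainder theorem writes $xy$ as a weighted sum of short products, minus an integer multiple of the total modulus. That integer is normally removed by a modular reduction. We observe that, with suitable representatives of the residues, it is a *bilinear form in the digits of $x$ and $y$ with small integer coefficients*. It can therefore be subtracted using a few more short products.

### 2.3 Proposed algorithm: scaled sign factorization

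Algorithm 1 applies the identity to an arbitrary matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$.

> **Algorithm 1: Scaled sign factorization**
>
> **Input:** $A\in\mathbb R^{n\times d}$ and a level $0<\omega<\sigma_1$.
>
> **Output:** $\widehat A=D_1LDRD_2$, with sign matrices $L,R$ and diagonal $D_1,D,D_2$.
>
> 1. Compute the SVD. For $j\ge1$, let $A_j$ collect the $k_j$ singular triples with $2^{j-1}<\log_2(2\sigma_i/\omega)\le2^j$.
> 2. Choose row and column scales $D_1,D_2$ as in App. E.1.
> 3. Use Lemma A.3 to write $D_1^{-1}A_jD_2^{-1}=\Lambda_jX_jY_j^\top$, where $\Lambda_j$ is a scalar and $X_j,Y_j$ have $3k_j$ columns and entries in $[-1,1]$.
> 4. Round the entries of $X_j$ and $Y_j$ to $s_j=2^j+j+C_0$ bits with $\mathrm Q$, where $C_0$ is an absolute constant.
> 5. Replace each rounded entry by its vector of signs from Theorem 2.1, with $s=s_j$ and $B=1$.
> 6. Concatenate over $j$ to form $L$ and $R$, and place the rescaled weights in $D$.

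## 3 Approximation Error Analysis

We first state the tradeoff for matrices with bounded factors.

**Assumption 3.1.** $A=XY^\top$, where $X\in[-1,1]^{n\times k}$ and $Y\in[-1,1]^{d\times k}$.

The *accuracy* of an approximation $\widehat A$ is $\log_2\big(\sqrt{ndk}/\|A-\widehat A\|_F\big)$. If $X$ and $Y$ have independent uniform entries, then $\mathbb E\|A\|_F^2=ndk/9$, so this is essentially the relative error measured in bits. Let $b_{\rm com}$, $b_{\rm dy}$ and $b_{\rm free}$ be the suprema of the accuracy over $(m,B)$-factorizations with common, dyadic and free scales.

**Theorem 3.2 (Rank–precision tradeoff).** *Let $k,B,\rho\ge1$ be integers and $m=\rho k$. Consider the inequalities*
$$\frac{2\rho}{\rho+1}B-\log_2\rho-C\;\le\; b_{\rm com}\;\le\;\frac{2\rho}{\rho+1}B+\tfrac32\log_2\rho+C,\tag{1}$$
$$(B-2)(\sqrt{2\rho}-2)-\tfrac12\log_2\rho-C\;\le\; b_{\rm dy}\;\le\;(B+4)\sqrt{2\rho}+\tfrac12\log_2\rho+C,\tag{2}$$
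$$\frac{\rho B}{2^{C\log^*\rho}}-C\;\le\; b_{\rm free}\;\le\;\rho B+\tfrac12\log_2\rho+C.\tag{3}$$

*(a) The left inequalities hold for every $A$ satisfying Assumption 3.1. Given $X$ and $Y$, they are attained in mean square by randomized polynomial-time encoders. Moreover, $b_{\rm dy}\ge c\sqrt\rho-C$ for every $B$, and $b_{\rm free}\ge c\rho B-C$ whenever $\rho\le2^B$.*

*(b) Suppose the entries of $X$ and $Y$ are independent and uniform on $[-1,1]$, and $\min(n,d)\ge Cm^3B$. Then the right inequalities hold with probability at least $1-2e^{-c\min(n,d)}$.*

**Remark 1.** None of the bounds in (1)–(3) depends on $k$, $n$ or $d$. Part (b) places no restriction on the encoder, which may choose $L$, $D$ and $R$ jointly after seeing all of $A$.

We now remove Assumption 3.1. Define the reverse water-filling quantities
$$\Delta(\omega)=\sum_i\min(\sigma_i,\omega)^2,\qquad W(\omega)=\sum_{i:\,\sigma_i>\omega}\log_2\frac{2\sigma_i}{\omega}.$$

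**Theorem 3.3 (Sign factors are nearly optimal for every spectrum).** *Let $A\in\mathbb R^{n\times d}$ with $\max(n,d)\ge2$, and let $0<\omega<\sigma_1$.*

*(a) The output of Algorithm 1 has inner dimension $m$ and error satisfying*
$$m\le2^{O(\log^*(\sigma_1/\omega))}\,W(\omega),\qquad \mathbb E\|A-\widehat A\|_F^2\le\Delta(\omega).$$
*Apart from the scalar $\omega$, it can be stored in $2^{O(\log^*(\sigma_1/\omega))}(n+d)W(\omega)$ bits.*

*(b) Consider any $N$-bit code, with an arbitrary decoder. If its mean squared error is at most $c\Delta(\omega)$ on every $n\times d$ matrix with the same singular values as $A$, then $N\ge c(n+d)W(\omega)$.*

Part (b) is the classical reverse water-filling converse [23], adapted to orthonormal singular vectors. We include it as the benchmark for part (a).

### 3.1 Analysis outline

The encoders are analyzed in App. C, and Theorem 3.3 is proved in App. E. The main difficulty lies in the converses for (1) and (2), which are far stronger than counting bounds. They are proved in App. D.

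We first show that a good factorization of a random matrix extends to an identity on a constant fraction of all possible rows and columns:
$$\langle x,y\rangle=\sum_iD_{ii}f_i(x)g_i(y)+\langle u(x),v(y)\rangle .$$
Here $u$ and $v$ are short vectors of dimension $m+k$. We then multiply by a frequency $\theta$, reduce modulo 1, and measure the complexity of both sides with the factorization norm.

The left side has complexity about $k\log_2\theta$. A term on the right contributes nothing if $\theta D_{ii}$ is an integer, and very little if $\theta D_{ii}\ll4^{-B}$. With a common scale, one frequency eliminates every term, so the error must supply all of the complexity. With dyadic scales, each term contributes at only about $2B$ dyadic frequencies, for a total of about $B^2$. Summing over $b$ frequencies gives $kb^2/2\lesssim mB^2$.

### 3.2 Comparison with baselines

*Table 1: Inner dimension needed for $b$ bits of accuracy with sign factors, for large $b$.*

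| Method | Scales | Inner dimension |
|---|---|---|
| Best possible in the LPLR format | common | $k\,2^{\Theta(b)}$ |
| Digit splitting, optimal by (2) | dyadic | $\Theta(kb^2)$ |
| Recursive Toom–Cook [11, 12] | free | $kb\,2^{O(\sqrt{\log b})}$ |
| **This paper** | free | $kb\,2^{O(\log^*b)}$ |
| Lower bound | free | $\Omega(kb)$ |

**LPLR.** For fixed $\rho$ and large $B$, (1) shows that a common scale turns exactly a fraction $2/(\rho+1)$ of the stored bits into accuracy. No better sketch or rounding rule can change this.

**Guarantee at a target rank.** Let $A^{(k)}$ be the best rank-$k$ approximation of $A$, and let $\epsilon\le1/2$. Run Algorithm 1 on $A^{(k)}$ with $\omega=\epsilon\|A^{(k)}\|_F/\sqrt k$. Then $\Delta(\omega)\le k\omega^2$, and Jensen's inequality gives $W(\omega)=O(k\log(1/\epsilon))$. Since $\mathbb E\widehat A$ is a truncated SVD of $A^{(k)}$,
$$\mathbb E\|A-\widehat A\|_F^2\le\|A-A^{(k)}\|_F^2+\epsilon^2\|A\|_F^2,\qquad m\le k\log(1/\epsilon)\,2^{O(\log^*(k/\epsilon))}.$$
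Unlike the guarantee in [1], this holds with one-bit entries and involves no condition number.

**Digit splitting.** As $B,\rho\to\infty$, (2) gives $b_{\rm dy}=(1+o(1))B\sqrt{2\rho}$. The count $s(s+1)/2$ of the Ozaki scheme is therefore asymptotically optimal among all schemes that add up shifted low precision products.

## 4 Conclusions

We have determined how rank substitutes for precision in three factorization formats, up to the terms displayed in Theorem 3.2. A common scale gives polynomial decay of the error, dyadic scales give root-exponential decay, and free scales give nearly exponential decay. With free scales, one-bit factors compress every spectrum almost as efficiently as an arbitrary code.

## Appendix A. Preliminaries

We use two published results.

**Lemma A.1 (Uniform convergence [22]).** *Let a class of sets have VC dimension at most $v\ge1$, and draw $n\ge Cv$ i.i.d. samples. With probability at least $1-e^{-cn}$, the empirical frequency of every set in the class is within $1/4$ of its probability.*

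**Lemma A.2 (Kashin representations [19, 20]).** *There is an absolute constant $K$ with the following property. Let $O$ consist of $2k$ fixed columns of a uniformly random orthogonal matrix of order $3k$. With probability at least $3/4$, every $z\in\mathbb R^{2k}$ equals $O^\top\phi$ for some $\phi$ with $\|\phi\|_\infty\le K\|z\|_2/\sqrt k$.*

We need to equalize both factors while preserving their product.

**Lemma A.3 (Two-sided equalization).** *There are maps $\phi,\psi:\mathbb R^k\to\mathbb R^{3k}$ such that, for all $x,y$,*
$$\langle\phi(x),\psi(y)\rangle=\langle x,y\rangle,\qquad\|\phi(x)\|_\infty\le\frac{K\|x\|_2}{\sqrt k},\qquad\|\psi(y)\|_\infty\le\frac{K\|y\|_2}{\sqrt k}.$$

*Proof.* Split a random orthogonal matrix into blocks $[O_0\ O_1\ O_2]$ of $k$ columns each. With probability at least $1/2$, Lemma A.2 holds for both $[O_0\ O_2]$ and $[O_0\ O_1]$. Choose $\phi$ and $\psi$ with the required bounds and
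$$O_0^\top\phi=x,\quad O_2^\top\phi=0,\qquad O_0^\top\psi=y,\quad O_1^\top\psi=0.$$
Then $\langle\phi,\psi\rangle=\sum_{l=0}^2\langle O_l^\top\phi,O_l^\top\psi\rangle=\langle x,y\rangle$. ∎

These vectors can be found by linear programming, redrawing the orthogonal matrix if a program is infeasible.

## Appendix B. Exact products: Proof of Theorem 2.1

Let $\mu(b,b')$ be the least number of terms in an identity $xy=\sum_iw_if_i(x)g_i(y)$, valid for all integers $|x|,|y|<2^b$, with integer weights and integer values $|f_i|,|g_i|<2^{b'}$. Substituting one identity into another, and splitting into digits, give respectively
$$\mu(b,b'')\le\mu(b,b')\,\mu(b',b''),\qquad\mu(sB,B)\le s^2.\tag{4}$$

**Lemma B.1.** *If $2^\ell\ge2s$, then $\mu(s\ell,5\ell)\le3s$.*

*Proof.* Let $q=2^\ell$. For $1\le i\le2s$, let $p_i$ be the least power of the $i$-th prime that exceeds $q$. That prime is at most $(2s)^2\le q^2$. Whether or not it exceeds $q$, we get $q<p_i\le q^2$.

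Put $P=\prod_ip_i>q^{2s}$. The $p_i$ are pairwise coprime, so there are integers $u_i$ with $\sum_iu_i/p_i=1/P$. For $0\le a<s$, let $\alpha_{ia},\beta_{ia}\in[0,p_i)$ be the residues of $u_iq^a$ and $q^a$ modulo $p_i$. Define
$$T_{aa'}=\sum_{i=1}^{2s}\frac{\alpha_{ia}\beta_{ia'}}{p_i}-\frac{q^{a+a'}}{P}.\tag{5}$$
Since $\alpha_{ia}\beta_{ia'}\equiv u_iq^{a+a'}\pmod{p_i}$, the number $T_{aa'}$ is an integer. The sum in (5) lies in $[0,2sq^2)$ and the subtracted term lies in $(0,1)$. Hence $|T_{aa'}|\le q^3$.

Write $x=\sum_a\xi_aq^a$ and $y=\sum_a\eta_aq^a$ with integers $|\xi_a|,|\eta_a|<q$. Multiplying (5) by $P\xi_a\eta_{a'}$ and summing gives
$$xy=\sum_{i=1}^{2s}\frac P{p_i}\Big(\sum_a\alpha_{ia}\xi_a\Big)\Big(\sum_{a'}\beta_{ia'}\eta_{a'}\Big)-P\sum_{a=0}^{s-1}\xi_a\Big(\sum_{a'}T_{aa'}\eta_{a'}\Big).$$
This has $3s$ terms with integer weights. Each function of $x$ or of $y$ that appears is an integer of absolute value at most $sq^4<q^5$. ∎

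**Iterating the identity.** Let $\nu(s)=\sup_B\mu(sB,B)\le s^2$. For $s>64$, put $j=\lceil\log_22s\rceil$, so that $5j<s$. Apply Lemma B.1 with $\lceil s/j\rceil$ digits and $\ell=jB$. It gives $\mu(sB,5jB)\le6s/j$. By (4),
$$\frac{\nu(s)}s\le30\,\frac{\nu(5j)}{5j}.$$
The map $s\mapsto5\lceil\log_22s\rceil$ reaches a value at most 64 in $O(\log^*s)$ steps. Thus $\nu(s)\le s\,2^{O(\log^*s)}$.

If $s\le2^B$, use Lemma B.1 once with $\ell=2B$ and then split into digits. This gives $\mu(sB,B)\le3s\cdot10^2$.

**Passing to $\mathcal Q_B$.** Every integer of absolute value below $2^B$ is the average of two elements of $\mathcal Q_B$. Each term therefore becomes four terms over $\mathcal Q_B$. The signs of the weights can be absorbed into the $f_i$. All steps use integer arithmetic on numbers of polynomial length. ∎

## Appendix C. Encoders: Proof of Theorem 3.2(a)

A *scalar rule with error $\delta$* consists of at most $\rho$ weights $w_i\ge0$ and independently randomized maps $f,g$ from $[-1,1]$ to vectors over $\mathcal Q_B$. We require that $\sum_iw_if_i(x)g_i(y)$ have mean $xy$ and variance at most $\delta^2$.

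Apply $f$ and $g$ independently to all entries of $X$ and $Y$. This gives a $(\rho k,B)$-factorization. Each entry of $LDR-A$ is a sum of $k$ independent centered terms, so
$$\mathbb E\,LDR=A,\qquad\text{and each entry of } LDR \text{ has variance at most } k\delta^2.\tag{6}$$
Accuracy $\log_2(1/\delta)$ is therefore attained, and it suffices to construct scalar rules.

**Plain rounding.** Let $N=2^b-1$, $\hat x=\mathrm Q(Nx)/N$ and $\hat y=\mathrm Q(Ny)/N$. Then
$$\mathbb E\,\hat x\hat y=xy,\qquad|\hat x\hat y-xy|\le4/N\le8\cdot2^{-b}.\tag{7}$$
With $b=B$, this gives accuracy $B-3$ in every format. Averaging $\rho$ independent copies adds $\frac12\log_2\rho$, which gives the upper bound in the first row of Table 1.

**Common scale.** For $B\le4$, plain rounding proves the left side of (1). For $B\ge5$, set
$$\lambda=2^{B-1},\qquad q=\lambda^{1/(\rho+1)},\qquad v=(1,q^{-1},\dots,q^{1-\rho}).$$
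Starting with $\zeta_{-1}=0$, define for $0\le j<\rho$
$$f_j=\mathrm Q(\lambda xq^{-j}-q\zeta_{j-1}),\qquad\zeta_j=f_j-(\lambda xq^{-j}-q\zeta_{j-1}).$$
Each $\zeta_j$ is centered and satisfies $|\zeta_j|\le2$. Thus $f=\lambda xv+h$, where $h_j=\zeta_j-q\zeta_{j-1}$ is centered and $|h_j|\le4q$. Since $\lambda+4q\le\lambda+4\sqrt\lambda\le2^B$, each $f_j$ lies in $\mathcal Q_B$. The sum $\langle v,h\rangle$ telescopes to $q^{1-\rho}\zeta_{\rho-1}$, so $\lambda|\langle v,h\rangle|\le2q^2$.

Encode $y$ independently as $g=\lambda yv+h'$. Then
$$\langle f,g\rangle-\lambda^2\|v\|^2xy=\lambda x\langle v,h'\rangle+\lambda y\langle v,h\rangle+\langle h,h'\rangle .$$
The right side is centered and has absolute value at most $20\rho q^2$. With the common weight $1/(\lambda^2\|v\|^2)$, the error is at most $20\rho q^2/\lambda^2\le80\rho\,2^{-2\rho B/(\rho+1)}$.

**Dyadic scales.** For $B\ge3$, put $q=2^{B-2}$ and define
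$$z_0=2qx,\qquad\xi_a=\mathrm Q(z_a),\qquad z_{a+1}=q(z_a-\xi_a).$$
Then $|z_a|\le2q$, so $\xi_a\in\mathcal Q_B$ and $|\xi_a|\le3q$. Also $2qx=\sum_{a\ge0}\xi_aq^{-a}$, with $\mathbb E\xi_0=2qx$ and $\mathbb E\xi_a=0$ for $a\ge1$. Expand $y$ independently into digits $\eta_a$.

Let $s$ be the largest integer with $s(s+1)/2\le\rho$, so that $\sqrt{2\rho}-2<s\le\sqrt{2\rho}$. The estimate
$$\frac1{4q^2}\sum_{a+a'<s}q^{-a-a'}\xi_a\eta_{a'}$$
has mean $xy$. Its error is at most $\frac94\sum_{l\ge s}(l+1)q^{-l}\le5(s+2)q^{-s}$. This proves the left side of (2), and the bound $c\sqrt\rho-C$, for $B\ge3$.

For $B\le2$, the left side of (2) follows from plain rounding. Every element of $\mathcal Q_3$ has the form $\pm4\pm2\pm1$, so one 3-bit product equals nine sign products with dyadic weights. Using the 3-bit rule with $\lfloor\rho/9\rfloor$ terms gives $b_{\rm dy}\ge c\sqrt\rho-C$.

**Free scales.** Use (7) with $b=sB$, and expand $\mathrm Q(Nx)\mathrm Q(Ny)$ exactly by Theorem 2.1. The accuracy is at least $sB-3$. At most $\rho$ terms are needed if $s=\lfloor\rho/2^{C\log^*\rho}\rfloor$, or if $s=\lfloor c\rho\rfloor$ and $\rho\le2^B$. When this choice gives $s=0$, plain rounding suffices. ∎

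## Appendix D. Converses: Proof of Theorem 3.2(b)

Throughout this appendix, $r=m+k=(\rho+1)k$.

### D.1 From a random matrix to an identity

**Lemma D.1.** *In the setting of Theorem 3.2(b), the following holds with the stated probability. Let $LDR$ be any $(m,B)$-factorization, and let $\epsilon$ satisfy $\|A-LDR\|_F<\epsilon\sqrt{ndk}$. Put $\tau=2\epsilon\sqrt{kr}$. Then there are sets $\mathcal X,\mathcal Y\subset[-1,1]^k$, each of volume at least $2^k/4$, such that on $\mathcal X\times\mathcal Y$*
$$\langle x,y\rangle=Z(x,y)+\langle u(x),v(y)\rangle,\qquad Z(x,y)=\sum_{i=1}^mD_{ii}f_i(x)g_i(y).\tag{8}$$
*Here all maps are measurable, $f$ and $g$ take values in $\mathcal Q_B^m$, and $u,v$ take values in $\mathbb R^r$ with $\|u\|^2,\|v\|^2\le\tau$.*

*Proof.* For $M\in\mathbb R^{r\times r}$, let
$$\mathcal S_M=\{x\in[-1,1]^k:\ (x,f)^\top M(x,f)\le1\text{ for some }f\in\mathcal Q_B^m\}.$$
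Membership of $N$ given points is determined by $N2^{mB}$ affine inequalities in the $r^2$ entries of $M$. These have at most $(N2^{mB}+1)^{r^2}$ truth patterns. The class $\{\mathcal S_M\}$ therefore has VC dimension $O(m^3B)$. By Lemma A.1, with the stated probability, every $\mathcal S_M$ containing half of the rows of $X$, or half of the rows of $Y$, has volume at least $2^k/4$. We work on this event, which does not depend on the factorization.

Let $z_a\in\mathbb R^r$ be the rows of $[X\ L]$, and let $z'_{a'}$ be the rows of $[Y\ R^\top]$. With $J=\mathrm{diag}(I_k,-D)$, the entries of $A-LDR$ are $z_a^\top Jz'_{a'}$. Set
$$G=\frac1n\sum_az_az_a^\top+\eta I,\qquad G'=\frac1d\sum_{a'}z'_{a'}{z'_{a'}}^{\!\top}+\eta I.$$
As $\eta\to0$, we have $\|G^{1/2}JG'^{1/2}\|_F^2\to\|A-LDR\|_F^2/(nd)$. Fix $\eta>0$ for which this quantity is below $\epsilon^2k$.

Take an SVD $G^{1/2}JG'^{1/2}=O^\top SO'$, and put $U=S^{1/2}OG^{-1/2}$ and $V=S^{1/2}O'G'^{-1/2}$. Then $U^\top V=J$, and
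$$\frac1n\sum_a\|Uz_a\|^2\le\operatorname{Tr}(UGU^\top)=\operatorname{Tr}S\le\sqrt r\,\|S\|_F\le\tau/2.$$
The same bound holds for $V$ and the $z'_{a'}$. By Markov's inequality, $\mathcal X=\mathcal S_{U^\top U/\tau}$ contains at least half of the rows of $X$, and $\mathcal Y=\mathcal S_{V^\top V/\tau}$ contains at least half of the rows of $Y$.

For $x\in\mathcal X$, let $f(x)$ be the lexicographically first witness of membership, and put $u(x)=U(x,f(x))$. Define $g$ and $v$ in the same way. The equality $U^\top V=J$ gives (8). ∎

### D.2 Complexity modulo one

Let $\chi(t)=\exp(2\pi it)$. For a kernel $F:\mathcal X\times\mathcal Y\to\mathbb C$, consider measurable maps $\phi,\psi$ into $\ell^2$ with $F(x,y)=\sum_l\phi_l(x)\psi_l(y)$. Let $\gamma(F)$ be the infimum of $\sup_x\|\phi(x)\|\cdot\sup_y\|\psi(y)\|$ over such maps, and put $H(F)=2\log_2\gamma(F)$. Taking tensor products shows that $H(FF')\le H(F)+H(F')$.

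**Lemma D.2.** *For every $\theta>0$:*

1. *$H(\chi(\theta\langle x,y\rangle))\ge k\log_2(\theta/4)$.*
2. *If measurable maps $u,v$ take values in $\mathbb R^p$ and $\sup\|u\|\cdot\sup\|v\|\le\kappa$, then*
$$H\big(\chi(\theta\langle u(x),v(y)\rangle)\big)\le p\log_2(1+35\theta\kappa/p)\le51\theta\kappa.$$
3. *If $|F|=1$ and $F$ depends on $x$ only through a function with $N$ values, then $H(F)\le\log_2N$.*

*Proof.* (1) Take any factorization of $\chi(\theta\langle x,y\rangle)$, and write $|\cdot|$ for volume. Plancherel's theorem and the Cauchy–Schwarz inequality give
$$|\mathcal X||\mathcal Y|=\sum_l\iint_{\mathcal X\times\mathcal Y}\phi_l(x)\psi_l(y)\chi(-\theta\langle x,y\rangle)\,dx\,dy\le\theta^{-k/2}\sqrt{|\mathcal X||\mathcal Y|}\,\sup\|\phi\|\sup\|\psi\|.$$
Hence $\gamma^2\ge(4\theta)^k/16\ge(\theta/4)^k$.

(2) Rescale so that the kernel is $e^{i\langle u,v\rangle}$ with $\|u\|^2,\|v\|^2\le T=2\pi\theta\kappa$. Let $\varphi_s$ be the density of $\mathcal N(0,sI_p)$. For $0<s\le1$, put $S=(s+1/s)/2\le1/s$ and
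$$\phi_u(z)=\frac{\varphi_s(z-u)}{\sqrt{\varphi_S(z)}},\qquad\psi_v(z)=e^{s\|v\|^2/2}\,e^{i\langle z,v\rangle}\sqrt{\varphi_S(z)}.$$
Gaussian integration gives
$$\int\phi_u\psi_v=e^{i\langle u,v\rangle},\qquad\|\phi_u\|_2^2=S^pe^{s\|u\|^2},\qquad\|\psi_v\|_2^2=e^{s\|v\|^2}.$$
Expanding in a real orthonormal basis of $L^2$ yields $\gamma^2\le s^{-p}e^{2sT}$. Set $w=2T/p$ and $s=1/(1+w)$. Since $e^t\le1+(e-1)t$ on $[0,1]$,
$$\gamma^2\le\big((1+w)e^{w/(1+w)}\big)^p\le(1+ew)^p.$$
Finally, $4\pi e<35$ and $35\log_2e<51$.

(3) Let $\phi(x)$ be the indicator vector of the value of that function. Let $\psi(y)$ list the $N$ corresponding values of $F$. ∎

Fix a factorization and $\epsilon$ as in Lemma D.1. Applying $\chi(\theta\,\cdot)$ to (8) gives, for every $\theta>0$,
$$k\log_2(\theta/4)\le H(\chi(\theta Z))+r\log_2(1+35\theta\tau/r)\le H(\chi(\theta Z))+51\theta\tau.\tag{9}$$
Recall that $\tau=2\epsilon k\sqrt{\rho+1}$. It remains to bound $\log_2(1/\epsilon)$ in each format.

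### D.3 The three formats

**Common scale.** Let the nonzero entries of $D$ equal $\alpha$, with $\alpha=0$ if there are none. Lemma D.2(2) gives $H(\chi(\theta Z))\le51\theta\alpha m4^B$. Taking $\theta=8$ in (9) yields
$$k\le408(\alpha m4^B+\tau).$$
If $\tau\ge k/816$, then $\epsilon\ge c\rho^{-1/2}$, and we are done. Otherwise $\alpha>0$ and $1/\alpha\le\Theta$, where $\Theta=816\rho4^B$.

Choose an integer multiple $\theta$ of $1/\alpha$ in $[\Theta,2\Theta]$. Then $\theta Z$ is integer valued, so $\chi(\theta Z)=1$. Since $\theta/4\ge e\,4^B$, the first inequality in (9) gives
$$\frac{70\,\theta\epsilon}{\sqrt{\rho+1}}=\frac{35\theta\tau}{r}\ge(\theta/4)^{1/(\rho+1)}-1\ge\frac{4^{B/(\rho+1)}}{\rho+1}.$$
Hence $\epsilon\ge c\rho^{-3/2}\,4^{-\rho B/(\rho+1)}$. This is the right side of (1).

**Dyadic scales.** Write the nonzero entries of $D$ as $\alpha2^{h_i}$, with $h_i\in\mathbb Z$ and $1/2<\alpha\le1$. The kernel $\chi(2^{-j}f_ig_i)$ equals 1 for $j\le0$. For $j\ge1$, it depends on $x$ only through $f_i(x)$ modulo $2^j$. Parts 2 and 3 of Lemma D.2 give $H(\chi(2^{-j}f_ig_i))\le\Psi(j)$, where
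$$\Psi(j)=\begin{cases}0,&j\le0,\\ \min\{j,\ \log_2(1+35\cdot2^{2B-j})\},&j\ge1.\end{cases}$$
For $1\le j\le2B+4$ we have $\Psi(j)\le\min\{j,2B+6-j\}$. The remaining terms sum to at most $51/16$. Therefore
$$\sum_{j\in\mathbb Z}\Psi(j)\le(B+3)^2+4\le(B+4)^2.\tag{10}$$

Let $t_0=\lfloor\log_2(k/(102\tau))\rfloor$. For an integer $t\le t_0$, take $\theta=2^t/\alpha$. Then $51\theta\tau\le k$, so (9) and the subadditivity of $H$ give
$$k(t-3)\le\sum_i\Psi(-t-h_i).$$
If $t_0\ge4$, sum over $4\le t\le t_0$ and use (10) for each $i$. This gives $k(t_0-3)^2/2\le m(B+4)^2$. So in every case $t_0\le3+(B+4)\sqrt{2\rho}$. Since $\log_2(1/\epsilon)\le t_0+1+\log_2(204\sqrt{\rho+1})$, the right side of (2) follows.

**Free scales.** The vector $f(x)$ takes at most $2^{mB}$ values, so $H(\chi(\theta Z))\le mB$. Taking $\theta=k/(51\tau)$ in (9) gives $\log_2\theta\le\rho B+3$. Since $1/\epsilon=102\,\theta\sqrt{\rho+1}$, the right side of (3) follows. ∎

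## Appendix E. Arbitrary matrices: Proof of Theorem 3.3

### E.1 Analysis of Algorithm 1

Write $A_j=U_j\Sigma_jV_j^\top$, so that $\|\Sigma_j\|_2\le\omega2^{2^j}$. Sums over $j$ run over the nonempty groups.

**Row and column scales.** Let the $a$-th diagonal entry of $D_1$ be $2^{h_a}/\sqrt n$, where $h_a\ge0$ is the least integer satisfying
$$\frac{4^{h_a}}n\ge\sum_j\frac{\|\text{row } a\text{ of }U_j\|^2}{2^jk_j}.$$
The right sides sum over $a$ to at most 1, so $\|D_1\|_F^2\le5$. Define $D_2$ in the same way from the $V_j$, with $d$ in place of $n$.

The rows of $D_1^{-1}U_j\Sigma_j$ have norm at most $\omega2^{2^j}\sqrt{2^jk_j}$. The rows of $D_2^{-1}V_j$ have norm at most $\sqrt{2^jk_j}$. Lemma A.3 therefore gives step 3 with $\Lambda_j=K^2\omega2^{2^j+j}$.

**Error.** By (6) and (7), steps 4 and 5 give an unbiased estimate of $\Lambda_jX_jY_j^\top$. For a large enough integer $C_0$, each entry has variance at most
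$$3k_j\Lambda_j^2\cdot64\cdot4^{-s_j}=192K^44^{-C_0}k_j\omega^2\le k_j\omega^2/25.$$
After multiplication by $D_1$ and $D_2$, the total variance of group $j$ is at most $k_j\omega^2$. The groups are rounded independently, and $\mathbb E\widehat A=\sum_jA_j$. Hence
$$\mathbb E\|A-\widehat A\|_F^2\le\sum_{\sigma_i\le\omega}\sigma_i^2+\omega^2\sum_jk_j=\Delta(\omega).$$

**Size.** Group $j$ uses at most $3k_js_j2^{O(\log^*s_j)}$ columns. For every singular value in that group, $s_j=O(\log_2(2\sigma_i/\omega))$. Summing gives the bound on $m$.

The sign matrices take $m(n+d)$ bits. Since $\sum_a(h_a+1)\le\sum_a4^{h_a}\le5n$, unary coding stores $D_1$ in $O(n)$ bits, and likewise $D_2$ in $O(d)$ bits. The matrix $D$ is determined by $\omega$ and the list of the $k_j$, which takes $O(W(\omega))$ bits in unary. The orthogonal matrices of Lemma A.3 need not be stored. ∎

### E.2 The information bound

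By transposing, assume $n\ge d$. Apply the code to $U\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, where $U$ has uniformly random orthonormal columns $u_i\in\mathbb R^n$. Let $h=\min(\operatorname{rank}A,\lceil d/2\rceil)$. By monotonicity, the first $h$ indices contribute at least half of both $\Delta(\omega)$ and $W(\omega)$. For $i\le h$, let $\hat a_i$ be the $i$-th decoded column, and put $\delta_i=\mathbb E\|u_i-\hat a_i/\sigma_i\|^2$.

Given $u_1,\dots,u_{i-1}$, the vector $u_i$ is uniform on a unit sphere of dimension $p=n-i\ge n/3$. A ball of radius $t$ has measure at most $(Ct)^p$ on this sphere. Integrating gives, for every $z$ and $\delta>0$,
$$\mathbb E\big[e^{-p\|u_i-z\|^2/\delta}\,\big|\,u_1,\dots,u_{i-1}\big]\le(C^2\delta)^{p/2}.$$
Apply the Donsker–Varadhan inequality with $\delta=\delta_i$. It bounds the conditional mutual information, in nats, by
$$I(u_i;\widehat A\mid u_1,\dots,u_{i-1})\ge\frac p2\ln_+\frac{e\,c_1}{\delta_i},$$
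where $c_1>0$ is absolute and $\ln_+=\max(\ln,0)$. The chain rule gives $N\ln2\ge\frac n6\sum_{i\le h}\ln_+(ec_1/\delta_i)$.

Using $\ln(1/t)\ge1-t$, separately for $\sigma_i>\omega$ and $\sigma_i\le\omega$, we obtain
$$\ln_+\frac{ec_1}{\delta_i}\ge\mathbf 1_{\{\sigma_i>\omega\}}\ln\frac{e\sigma_i^2}{\omega^2}+\frac{\min(\sigma_i,\omega)^2-\sigma_i^2\delta_i/c_1}{\omega^2}.$$
If the mean squared error is at most $c_1\Delta(\omega)/2$, the last terms have a nonnegative sum over $i\le h$. Also $\ln(e\sigma_i^2/\omega^2)\ge\log_2(2\sigma_i/\omega)$ when $\sigma_i>\omega$. Hence $N\ge nW(\omega)/12\ge(n+d)W(\omega)/24$. ∎

## Appendix F. Limitations and further discussions

**The remaining gap.** With free scales, our bounds match up to a constant when $\rho\le2^B$, and up to $2^{O(\log^*\rho)}$ in general. Whether sign factors can attain error $2^{-c\rho}$ remains open. We also leave open the exact logarithmic term in (1).

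**Practical use.** The constants in Theorem 2.1 are large, and we report no experiments. The weights in $D$ need almost no storage, but must be applied in high precision. This cost cannot be avoided entirely. Expanding each weight into signed powers of two gives a dyadic factorization. By (2), an encoder that attains a large accuracy $b$ on all matrices satisfying Assumption 3.1 needs $\Omega(kb^2/B^2)$ nonzero binary digits in $D$.

**Scope of the converses.** Theorem 3.2(b) concerns factorizations without row and column scales, and requires $\min(n,d)\ge Cm^3B$. The tradeoff can differ when $m$ is comparable to the dimensions of the matrix. Theorem 3.3 has neither restriction.
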